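# Approximating Dial-a-Ride on the Line with Arbitrary Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive Dial-a-Ride on the line. A single server of capacity $c$ carries requests from their sources to their targets, possibly subject to release times, and the makespan is to be minimized. The problem is NP-hard, and the best known approximation ratio for closed tours without release times was $2.5$.

We show that, for every fixed $\varepsilon>0$, a tour with capacity $\lfloor(1+\varepsilon)c\rfloor$ and makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in polynomial time. This holds for open and closed tours, with release times, and with $c$ part of the input. It gives approximation schemes for every fixed capacity and for unbounded capacity. Without extra capacity, we compute closed tours of makespan at most $(1+\varepsilon)\mathrm{OPT}+U$, where $U\le\mathrm{OPT}$ is the optimum when capacity and release times are ignored. For closed tours without release times we obtain the ratio $9/5+\varepsilon$.

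Finally, we give lower bounds for the case that $c$ is part of the input. The problem is APX-hard even without release times. With release times, our additive term is best possible: unless P = NP, it cannot be replaced by $\theta U$ for any constant $\theta<1$.

## 1 Introduction

In Dial-a-Ride on the line, a server with $c$ seats starts at the origin and moves at unit speed. Each request has to be collected at its source, no earlier than its release time, and has to stay on board until it is delivered at its target. The goal is to finish as early as possible. A *closed* tour must end at the origin, while an *open* tour may end anywhere. This is the basic model of an elevator, and it is the subproblem that online algorithms for elevators solve repeatedly [3].

Bjelde et al. [5] proved the problem NP-hard for every capacity $c\ge2$, and for $c=1$ with release times. They also reported that a 2-approximation claimed by Charikar and Raghavachari [7] appears to be incorrect. For closed tours without release times, Krumke, Rambau, and Weider [15] gave a 3-approximation. Hu [14] improved the ratio to $2.5$, which is the best ratio listed in the recent overview in [18]. Thus the known results left open whether the ratio 2 can be reached, and also whether an approximation scheme exists.

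We answer both questions. The ratio 2 can be beaten, and there is no approximation scheme in general unless P = NP. The only obstacle to a scheme is filling a large vehicle exactly: an arbitrarily small fraction of additional seats removes it.

### 1.1 Our results

Table 1 summarizes the results. Throughout, $D$ is the length of the smallest interval containing the origin and all requests.

**Approximation schemes.** Our main result is a $(1+\varepsilon)$-approximation that uses $\lfloor(1+\varepsilon)c\rfloor$ seats and is compared to the optimum with $c$ seats (Theorem 2). It covers open and closed tours, release times, and arbitrary $c$. For fixed $c$, and for unbounded capacity, it is an ordinary polynomial-time approximation scheme (PTAS). In particular, every fixed-capacity case shown NP-hard in [5] has a PTAS.

**Approximation without extra seats.** With exactly $c$ seats we compute closed tours of makespan $(1+\varepsilon)\mathrm{OPT}+U$ (Theorem 11). On the half-line, $U=2D$ is a single round trip. Without release times, the additive term is $2D$ on the whole line, for both variants. From this we derive a $(9/5+\varepsilon)$-approximation for closed tours without release times (Theorem 12).

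**Lower bounds.** If $c$ is part of the input, both variants are APX-hard, even on the half-line and without release times (Theorem 13). For closed tours with release times, no constant fraction of the additive term $U$ can be saved unless P = NP (Theorem 14).

We do not determine the exact multiplicative threshold for arbitrary $c$. The degree of our polynomial running times grows very quickly with $1/\varepsilon$.

Table 1: Results for non-preemptive offline Dial-a-Ride on the line.

| tours | release times | capacity | old | new |
|---|---|---|---|---|
| open, closed | yes | any, augmented by $1+\varepsilon$ | – | **$1+\varepsilon$** (Th. 2) |
| open, closed | yes | fixed | NP-hard [5] | **$1+\varepsilon$** (Cor. 3) |
| closed | yes | any | NP-hard [5] | **$(1+\varepsilon)\mathrm{OPT}+U$**, tight (Th. 11, 14) |
| closed | no | any | $2.5$ [14] | **$9/5+\varepsilon$**, APX-hard (Th. 12, 13) |

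### 1.2 Further related work

For closed tours without release times, the case $c=1$ is polynomial [4, 11]. Guan [12] showed that the case $c=2$ is NP-hard and that the preemptive problem is polynomial. For general metric spaces, see [7, 18, 19].

A related problem without routing is *busy time* minimization, where intervals are packed into machines of capacity $c$. Alicherry and Bhatia [1] and Kumar and Rudra [16] gave 2-approximations, and Chen [8] recently gave a PTAS for fixed $c$. Section 3 contains a packing result of this kind. It is close in spirit to the boxing theorem of Buchsbaum et al. [6], and it processes intervals by decreasing length as in Flammini et al. [10].

We use several other known ideas. Randomly shifted dissections are due to Arora [2]. Rounding release times to constantly many values is standard in scheduling [13]. Joining rides by an Euler tour follows [4, 11]. Our hardness gadget resembles the timetabling reduction of Even, Itai, and Shamir [9]. Forcing requests onto particular trips by nested spans or staggered release times is taken from [5].

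## 2 Problem definition and notation

An instance consists of a capacity $c\geq 1$ and an explicit list of $n$ requests $\sigma=(a,b;t)$ with rational source $a$, target $b$, and release time $t\ge0$. Unbounded capacity is the case $c=n$. Pick-ups and drop-offs, together called *events*, take no time and happen in a specified order. A request occupies a seat from its pick-up to its drop-off, also if $a=b$. We write $|T|$ for the makespan of a tour $T$, and OPT for the minimum makespan with capacity $c$.

Let $[A^{\mathrm L},A^{\mathrm R}]$ be the smallest interval containing the origin and all requests, so $D=A^{\mathrm R}-A^{\mathrm L}$. The instance is on the *half-line* if $A^{\mathrm L}=0$. The *span* of $\sigma$ is the closed interval between $a$ and $b$, and the *length* of $\sigma$ is $|a-b|$. The total length of a set $R$ of requests is $\|R\|$.

The loads $L^+(x)$ and $L^-(x)$ count the rightward ($a<b$) and leftward ($a>b$) requests whose span contains $x$, and $L=L^++L^-$. We let $U$ be the minimum length of a closed tour with unbounded capacity and all release times set to zero. Then $2D\le U\le3D$, and $U=2D$ on the half-line.

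The ride of a request is *direct* if the server visits neither $a$ nor $b$ between its pick-up and its drop-off. For $a=b$, we require that the two events are consecutive. During a direct ride, the server stays in the span of the request.

**Observation 1.** We may assume that a tour stays in $[A^{\mathrm L},A^{\mathrm R}]$, turns only at sources and targets, and has direct rides. Without release times, we may further assume that the server is momentarily empty whenever it visits a point that has all requests on one side.

For the first part, move straight from event to event, then postpone pick-ups and advance drop-offs. For the second part, every request on board at such a point is picked up or dropped off there, and we can do the drop-offs first.

All constants hidden in $O(\cdot)$ are absolute. The proofs are given in the appendix.

## 3 Algorithm for heavy load

A closed tour with $s$ seats crosses a point $x$ at least $\max\{L^+(x),L^-(x)\}/s$ times in each direction, even with preemption. Its length is therefore at least
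$$F=\frac2s\int\max\{L^+(x),L^-(x)\}\,dx .$$
We show that this bound is asymptotically attained without preemption. It is important later that the error does not depend on $s$ or $n$.

**Theorem 1.** *Let $0<\varepsilon\le1/8$, and consider requests without release times in an interval of length $D$. From any given point of the interval, a closed tour with capacity $s$ and length at most $(1+O(\varepsilon))F+O(D/\varepsilon^2)$ can be computed in polynomial time.*

The algorithm rounds each request relative to its own length and bundles identical requests into full loads. The remainders are placed greedily, longest first. Few seats stay empty, because an empty seat can only be blocked by one of a few nearby requests of similar length, or near an end of a much longer one.

## 4 Algorithm with capacity augmentation

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm for open and closed Dial-a-Ride on the line with release times and arbitrary capacity $c$ that computes a tour with capacity $\lfloor(1+\varepsilon)c\rfloor$ and makespan at most $(1+\varepsilon)\mathrm{OPT}$.*

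For $\varepsilon<1/c$ no seat is added, and for $c=n$ additional seats are irrelevant.

**Corollary 3.** *Open and closed Dial-a-Ride on the line with release times admit a PTAS for every fixed capacity and for unbounded capacity.*

A dynamic program faces two difficulties. The server may cross a point many times, and on each crossing there are exponentially many possible sets of passengers. We deal with the first by contracting crowded parts of the line, where Theorem 1 lets us treat requests as a fluid. We deal with the second by counting a passenger only in the middle part of its span. The places where this miscounts by more than $\varepsilon c$ have tiny total length, so we can contract them as well.

We prove Theorem 2 with $O(\varepsilon)$ in place of $\varepsilon$, and assume that $1/\varepsilon$ is a sufficiently large integer.

**Rounding.** Let $\Gamma_0$ be the maximum of $D$ and all release times. The case $\Gamma_0=0$ is trivial. Since $\Gamma_0\le\mathrm{OPT}\le(2n+2)\Gamma_0$, we can guess $\Gamma$ with $\mathrm{OPT}\le\Gamma\le(1+\varepsilon)\mathrm{OPT}$. We scale so that $\Gamma=n/\varepsilon$ and round all sources and targets towards the origin to integers. The *phase* of $\sigma=(a,b;t)$ is $p(\sigma)=\lfloor t/n\rfloor\in\{0,\dots,1/\varepsilon\}$. An *edge* is a unit interval with integer ends.

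**Definition 4.** A *route* is a sequence of steps over edges and of events that serves all rounded requests. It starts at the origin and, in the closed variant, ends there. Steps and events carry non-decreasing *labels* in $\{0,\dots,1/\varepsilon\}$, and $\sigma$ is picked up with label at least $p(\sigma)$. The *cost* is the maximum over $p\in\{0,\dots,1/\varepsilon\}$ of $pn$ plus the number of steps with label at least $p$.

**Lemma 5.** *There is a route $T^*$ with capacity $c$, direct rides, and cost at most $\Gamma+3n$. Every route of cost $C$ yields a tour with the same capacity and makespan at most $C+7n$.*

Let $\chi(e)$ be the number of steps of $T^*$ over the edge $e$. As $T^*$ has at most $2\Gamma$ steps, we have $\sum_{i\ge0}2^i\,|\{e:\chi(e)>2^i\}|\le4\Gamma$. Hence we can guess a power of two $K\le2^{4/\varepsilon^5}$ with
$$|\{e:\chi(e)>K\}|\le\varepsilon^5\Gamma/K.\tag{1}$$
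We set $H=32K/\varepsilon^2$ and $\beta=10K/\varepsilon^6$.

**Cells.** For $j\in\{1,\dots,\beta\}$, consider the *spacings* $1,\beta^{j},\beta^{j+\beta},\beta^{j+2\beta},\dots$, up to the first spacing $g_{\max}\ge\beta\Gamma$. For a shift $\xi\in\{0,\dots,g_{\max}-1\}$, each spacing $g$ defines the grid $\xi+g\mathbb Z$. A *cell* is a closed interval between consecutive points of one grid.

The *root cell* $I$ is the union of a largest cell containing the origin and its two neighbors. The cells inside $I$ form a tree in which every cell has at most $\beta^\beta$ children.

The *home* of a request of positive length is the smallest cell of length greater than 1 that contains its span. Its *fringe* consists of the edges of its span that lie in a child of its home that is not contained in the span.

**Lemma 6.** *For some $j$ and $\xi$, at most $\varepsilon^5\Gamma/K$ edges lie in the fringes of more than $\varepsilon c$ requests.*

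**Hubs and plans.** An edge is *heavy* if its load $L(e)$ exceeds $Kc$ or if it lies in more than $\varepsilon c$ fringes. Otherwise it is *light*. Let $X$ be the set of heavy edges.

The heavy edges partition the integers of $I$ into connected components, called *hubs*, which may be single points. Contracting the hubs gives a path $G$ whose edges are the light edges. A request is *local* if its span lies in one hub, and *global* otherwise.

**Definition 7.** A *plan* is a walk in $G$ that starts at the hub of the origin and, in the closed variant, ends there. It consists of *moves* with non-decreasing labels in $\{0,\dots,1/\varepsilon\}$. A move is either a traversal of a light edge, with duration 1, or a *session* at a hub, with an integer duration $\lambda\ge0$ and an integer number $s\ge1$ of seats. We require the following.

(i) Each light edge is traversed at most $H$ times, and each hub has at most $H$ sessions.

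(ii) Each global request $\sigma$ has a *ride*. This is a subwalk from its source hub to its target hub that meets neither hub in between and whose first move has label at least $p(\sigma)$.

(iii) The local requests of each hub $Q$ can be fractionally assigned to the sessions at $Q$, with $\sigma$ using only labels at least $p(\sigma)$, so that every session satisfies
$$2\sum_{e\subseteq Q}\max\{z^+(e),z^-(e)\}\le s\lambda .$$
Here $z^\pm(e)$ are the rightward and leftward loads assigned to the session.

The *occupancy* of a move is the number of rides containing it, plus $s$ if it is a session. The *cost* is the maximum over $p$ of $pn$ plus the total duration of the moves with label at least $p$.

Condition (iii) is a linear program. The next three lemmas show that a good plan exists, can be found, and can be carried out. Let $c'=c+\lfloor\varepsilon c\rfloor$.

**Lemma 8.** *For correct guesses, $|X|\le2\varepsilon^5\Gamma/K$, and there is a plan with occupancies at most $c'$ and cost at most $(1+O(\varepsilon))\Gamma$.*

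**Lemma 9.** *If there is a plan with occupancies at most $c'$ and cost $C\le2\Gamma$, then a plan with occupancies at most $c'+\lfloor\varepsilon c\rfloor$ and cost at most $C$ can be computed in polynomial time for fixed $\varepsilon$.*

**Lemma 10.** *A plan of cost $C$ can be turned in polynomial time into a route of cost $(1+O(\varepsilon))C+O(H|X|/\varepsilon^2)$ whose capacity is at most the maximum occupancy of the plan.*

---

**Algorithm 1:** For Dial-a-Ride on the line with capacity augmentation.

**for each** guess of $\Gamma$ and $K$ **do**
1. Round the instance.
2. Choose $j$ and $\xi$ that minimize the number of edges in more than $\varepsilon c$ fringes.
3. Contract the heavy edges and search for a plan (Lemma 9).
4. If a plan is found, turn it into a route (Lemma 10) and then into a tour (Lemma 5).

**return** the best tour found

---

## 5 Algorithms without capacity augmentation

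The passengers on the additional seats have small total length. After removing them, we can serve all of them on essentially one more trip over the line.

**Theorem 11.** *For every fixed $\varepsilon>0$ and arbitrary capacity $c$, the following tours with capacity $c$ can be computed in polynomial time.*

*(a) Without release times: an open or closed tour of makespan at most $(1+\varepsilon)\mathrm{OPT}+2D$.*

*(b) With release times: a closed tour of makespan at most $(1+\varepsilon)\mathrm{OPT}+U\le(2+\varepsilon)\mathrm{OPT}$.*

For closed tours, the ratio in (a) is close to 2 only if the optimum crosses most of the line just once in each direction. At such points there is no choice of passengers, so the instance decomposes. Applying (a) to the parts gives a second algorithm, and we return the better of the two tours.

**Theorem 12.** *For every fixed $\varepsilon>0$ there is a $(9/5+\varepsilon)$-approximation algorithm for closed Dial-a-Ride on the line without release times and with arbitrary capacity.*

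**Note.** Ascheuer et al. [3] show that their algorithm SMARTSTART for closed online Dial-a-Ride is $\frac14(4\rho+1+\sqrt{1+8\rho})$-competitive when it uses a $\rho$-approximation for the closed offline problem without release times. On the line, we thus obtain polynomial-time online algorithms that are $(2+\varepsilon)$-competitive for fixed $c$ and $3.04$-competitive for arbitrary $c$.

## 6 Lower bounds

In this section the capacity is part of the input.

**Theorem 13.** *Open and closed Dial-a-Ride are NP-hard to approximate within some constant factor greater than 1, even on the half-line and without release times.*

**Theorem 14.** *For every $\delta>0$ there is an integer $k$ such that, for closed Dial-a-Ride on the half-line with release times, it is NP-hard to distinguish $\mathrm{OPT}\le2kD$ from $\mathrm{OPT}\ge(2k+2-\delta)D$. Hence, unless P = NP, for every $\theta\in[0,1)$ there is $\varepsilon>0$ such that no polynomial-time algorithm guarantees makespan $(1+\varepsilon)\mathrm{OPT}+\theta U$.*

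Both proofs use a coloring problem. A *gadget* is a multiset of intervals with integer ends in $[0,M]$, where $3$ divides $M$, such that each edge lies in exactly $3m$ intervals. The intervals starting at $0$ contain $[0,M/3]$, and those ending at $M$ contain $[2M/3,M]$. No interval does both.

Each of these two groups is *precolored*, with $m$ intervals of each color $0,1,2$. A *coloring* extends this to all intervals. An edge is *balanced* if it lies in exactly $m$ intervals of each color.

**Lemma 15.** *There is $\gamma\in(0,1/3)$ such that it is NP-hard to distinguish gadgets with a coloring that balances all edges from gadgets in which every coloring leaves at least $\gamma M$ edges unbalanced. Here $M$ is given in unary.*

To connect colorings and tours, call an edge $e$ *tight* for a tour if the tour crosses it to the right exactly $L^+(e)/c$ times.

**Lemma 16.** *Each rightward request containing a tight edge is on board during exactly one rightward crossing of it, and each such crossing carries $c$ of these requests. Two rightward requests that both contain two tight edges share the crossing of one edge if and only if they share the crossing of the other.*

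A single gadget forces an additional crossing on a constant fraction of the line, which gives Theorem 13. For Theorem 14 we place gadgets at many scales and separate them by release times. Each scale then removes a constant fraction of the remaining tight edges.

## A Proofs of Section 3

*Proof of Theorem 1.* A *run* is an interval with $s$ seats. Each seat holds subintervals of the run with disjoint interiors. We first pack the set $R$ of rightward requests into runs of total length
$$\Lambda\le(1+O(\varepsilon))\|R\|/s+O(D/\varepsilon^2).\tag{2}$$

*Rounding.* For a request of length $\ell$, let $g$ be the largest integer power of two with $g\le\varepsilon\ell$. Round its span outwards to multiples of $g$, and call the result its *type*. The type has length in $[g/\varepsilon,3g/\varepsilon]$ and at most $(1+2\varepsilon)\ell$.

For any interval $J$, at most $72/\varepsilon^2$ types with length in $[|J|,|J|/\varepsilon]$ have an end in $J$. Indeed, such a type has $\varepsilon|J|/3\le g\le|J|$. For each $g$ there are at most $2|J|/g$ choices for the end in $J$ and $6/\varepsilon$ choices for the other end. Summing over $g$ gives the bound.

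*Packing.* Identify requests with their types, and process the types by non-increasing length. While at least $s$ requests of the current type $J$ remain, put $s$ of them into a new *full* run $J$. If $0<r<s$ requests remain and $r$ existing seats are free throughout $J$, use these seats. Otherwise open a new run $J$ for them. A seat counts as free only at points of its run.

*Free seats.* Fix a point $x$ that is not an end of a type. Let $J$ be the last type containing $x$ that opened a run that is not full. If there is no such type, no seat is free at $x$. Otherwise, the number of seats free at $x$ does not increase after this opening.

At the opening, there are $s$ new seats and fewer than $s$ old seats that are free throughout $J$. Any other seat free at $x$ is blocked in $J$ by an end of its run or of one of its requests. This run or request has an earlier type $J'$, so $|J'|\ge|J|$. Full runs have no free seats, so each type accounts for at most $s$ blocked seats.

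The types with $|J'|\le|J|/\varepsilon$ thus block at most $72s/\varepsilon^2$ seats. If $|J'|>|J|/\varepsilon$, then $x$ is within distance $\varepsilon|J'|$ of an end of $J'$. For each request or run of type $J'$, such points have measure at most $4\varepsilon|J'|$.

Let $\Lambda'\le(1+2\varepsilon)\|R\|$ be the total length of the rounded requests. All runs lie in an interval of length $2D$. Integrating the number of free seats gives
$$s\Lambda-\Lambda'\le 2D\cdot 74s/\varepsilon^2+4\varepsilon\Lambda'+4\varepsilon s\Lambda ,$$
which implies (2).

*The tour.* Pack the leftward requests in the same way, undo the rounding, and clip all runs to the given interval. Let $\rho^\pm(x)\ge L^\pm(x)/s$ be the numbers of runs over $x$ in the two directions.

Form a digraph whose vertices are the starting point and all ends of runs and requests, with one arc per run. Between consecutive vertices, add $|\rho^+-\rho^-|$ empty arcs in the deficient direction and one more empty arc in each direction. This digraph is connected and Eulerian.

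An Euler tour serves each run in one sweep. It visits every vertex with an empty server, so it also serves the requests of length zero. Its length is at most
$$2D+2\int\max\{\rho^+,\rho^-\}\le2D+F+2\int(\rho^+-L^+/s)+2\int(\rho^--L^-/s).$$
The total length of all requests is at most $sF$, so the claim follows from (2). ∎

## B Proofs of Section 4

*Proof of Lemma 5.* Follow the events of an optimal tour, moving straight between their rounded positions. An event at time $\tau$ and the steps up to the next event get the label $\lfloor\tau/n\rfloor$. The initial steps get the label 0.

The steps with label at least $p$ correspond to travel after time $pn$. Rounding adds at most 1 to each of the at most $2n+1$ legs. Hence the cost is at most $\Gamma+3n$. Making the rides direct preserves all requirements.

Conversely, perform the events of a route in order at their true positions, and wait before a pick-up if necessary. If the last wait is for $\sigma$, it ends before time $(p(\sigma)+1)n$. The remaining travel is at most the number of steps with label at least $p(\sigma)$, plus $2(2n+1)$. If there is no wait, the same bound holds with phase 0. ∎

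*Proof of Lemma 6.* Choose $j$ and $\xi$ uniformly at random, and fix a request of length $\ell\ge1$. At most two powers of $\beta$ lie strictly between $\ell/\beta$ and $\beta\ell$. So the probability that a spacing other than 1 lies in this range is at most $2/\beta$.

Suppose that none does, and let $g$ be the smallest spacing with $g\ge\beta\ell$. With probability at most $\ell/g\le1/\beta$, its grid meets the interior of the span. Otherwise the home has length $g$, and its children have length 1 or at most $\ell/\beta$. The fringe then has at most $2\ell/\beta$ edges.

The expected size of the fringe is therefore at most $5\ell/\beta$. Since $T^*$ serves all requests, their total length is at most $2c\Gamma$. For some $j$ and $\xi$, the total size of all fringes is at most $10c\Gamma/\beta=\varepsilon^6c\Gamma/K$, and the claim follows. ∎

*Proof of Lemma 8.* Let $X^*=X\cup\{e:\chi(e)>K\}$. Since $L(e)\le c\chi(e)$, inequality (1) and Lemma 6 give $|X|\le|X^*|\le2\varepsilon^5\Gamma/K$.

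The edges of $X^*$ partition the integers of $I$ into components, called *blocks*. Every hub lies in a block. A request is *inner* if its span lies in a block, and *outer* otherwise.

A *stay* is a maximal consecutive part of $T^*$ that lies in one block and has one label. The two edges adjacent to a block are crossed at most $K$ times each. So each block has at most $2K+1/\varepsilon+1$ stays.

For a stay $S$, let $s(S)$ be $c$ minus the number of outer requests that are on board throughout $S$. At most $s(S)$ inner requests are on board at any moment of $S$.

Fix a block $Y$, and let $R_p$ be the set of its inner requests that $T^*$ picks up with label $p$. If $R_p\ne\emptyset$, we *select* a stay in $Y$ with label $p$ that maximizes $s(S)$. Call this maximum $s_p$. Then $s_p\ge1$.

We keep all steps outside the blocks. We replace each stay $S$ in $Y$ by the following walk in $G$, using the label of $S$.

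1. Go to the leftmost hub of $Y$. Make a round trip through $Y$, dropping off the outer requests that $T^*$ drops off during $S$.
2. If $S$ is selected for label $p$, serve the global requests of $R_p$ in $K/\varepsilon$ round trips.
3. If $S$ is selected for label $p$, make a round trip with one session at each hub $Q$ of $Y$. The session has $s_p$ seats and duration $\sum_{e\subseteq Q}(\chi_p(e)+3)$. Here $\chi_p(e)$ counts the steps of $T^*$ over $e$ with label $p$.
4. Make a round trip, picking up the outer requests that $T^*$ picks up during $S$. Then go to the hub where $S$ ends.

Step 2 is possible with $s_p+\lfloor\varepsilon c\rfloor>\varepsilon c$ seats. Light edges have load at most $Kc$, so the requests of each direction split into $Kc$ sets of edge-disjoint subpaths of $G$. Each round trip serves more than $\varepsilon c$ of these sets per direction.

We assign the local requests of $R_p$ to the sessions of Step 3. Consider an edge $e$ of a hub and a rightward request of $R_p$ containing $e$. Either it is carried over $e$ in a rightward step with label $p$, or it is still on board when label $p$ ends.

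The steps with label $p$ form a walk, so at most $(\chi_p(e)+1)/2$ of them cross $e$ to the right. Each carries at most $s_p$ requests of $R_p$. Since rides are direct, a request of the second kind is on board at the end of a stay in $Y$ with label $p$, so there are at most $s_p$ of these. Hence $2z^+(e)\le s_p(\chi_p(e)+3)$. The same holds for $z^-$, which proves condition (iii).

In Step 1 we carry a subset of the passengers at the start of $S$, and in Step 4 a subset of those at its end. In between, we carry the $c-s(S)$ outer requests that stay on board and use at most $s(S)+\lfloor\varepsilon c\rfloor$ further seats. So all occupancies are at most $c'$. Shortening the rides as necessary gives condition (ii).

A light edge outside the blocks is traversed at most $K$ times. A light edge inside a block is traversed at most
$$6(2K+1/\varepsilon+1)+2(1/\varepsilon+1)(K/\varepsilon+1)\le H$$
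times. Each hub has at most $1/\varepsilon+1$ sessions, so condition (i) holds.

Finally, the sessions with label $p$ last at most $3|X|$ longer than the steps of $T^*$ with label $p$ on heavy edges. The cost thus exceeds that of $T^*$ by at most $3(1/\varepsilon+1)|X|+H|X^*|=O(\varepsilon)\Gamma$. ∎

*Proof of Lemma 9.* The two ends of $I$ are hubs without requests, and we may assume that they have no sessions. Every other hub is added to the tree of cells, as a child of the smallest cell that contains it in its interior. Such a hub contains an end of a child of that cell, so the number of children stays bounded in terms of $\varepsilon$.

A traversal *belongs* to its edge, and a session belongs to its hub. Both also belong to all ancestors. Note that every move of a ride belongs to the home of its request.

A request *covers* a child of its home if this child is a cell contained in its span, or a hub contained in the interior of its span.

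*States.* A *record* describes a subwalk with a single label. It lists:

- the label;
- the first, last, leftmost, and rightmost hub;
- a duration in $\{0,\dots,2\Gamma\}$;
- a *reservation* in $\{0,\dots,n\}$.

A record *reaches* the hubs from its leftmost to its rightmost one. A *state* is a list of at most $3H$ records, and of at most $H$ records at a leaf. There are polynomially many states.

We determine the *feasible* states bottom-up. At the leaves, the conditions are as follows.

- For a heavy edge, only the empty list is feasible.
- For a light edge, each record must describe one traversal of it and have reservation at most $c'$.
- For a hub, each record must describe one session there. A record with reservation $r$ gets $c'-r\ge1$ seats, and these sessions must satisfy condition (iii).

A state $(V_1,\dots,V_k)$ of a non-leaf cell $J$ is feasible if there are feasible states of its children, and an order-preserving interleaving $W_1,\dots,W_q$ of their records, with the following two properties.

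(a) The list $W_1,\dots,W_q$ splits into $k$ consecutive non-empty groups such that the $i$-th group concatenates to $V_i$. That is, labels agree, consecutive records match in their last and first hubs, and the four hubs and the duration of $V_i$ are those of the concatenation.

(b) Each global request $\sigma$ with home $J$ can be given a *window* $W_u,\dots,W_v$ such that:

- $W_u$ has label at least $p(\sigma)$ and reaches the source hub, and $W_v$ reaches the target hub.
- If $u=v$, then $W_u$ starts at the source hub or ends at the target hub.

We say that $\sigma$ *reserves* the records in its window that come from children it covers. The reservation of each record in the $i$-th group must equal that of $V_i$ plus the number of requests reserving it.

Since $q$ is bounded in terms of $\varepsilon$, there are constantly many interleavings, groupings, and possible reserved sets. We enumerate how many requests use each reserved set and test (b) by bipartite matching. The computation therefore takes polynomial time.

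At the root, we accept a feasible state if all reservations are zero, the labels are non-decreasing, and the records form a walk with the required start and end. Its cost can be read off the records. We choose an accepted state of minimum cost.

*The given plan yields an accepted state.* For a cell $J$, cut the plan at every change of label and whenever it is at a hub that is not in the interior of $J$. The resulting subwalks that consist of moves belonging to $J$ are the *pieces* of $J$. The pieces of a hub are its single sessions.

A piece of a cell $J$ ends at a change of label, at the end of the plan, or with a traversal of the first or last light edge of $J$. So $J$ has at most $2H+1/\varepsilon+1\le3H$ pieces. Each of them is a concatenation of pieces of children. The records of the pieces thus satisfy (a).

For a request $\sigma$ with home $J$, let its window consist of the pieces of children of $J$ that contain a move of its ride. We check the condition for $u=v$. In this case the ride lies in a single piece of a child cell $J'$. By the definition of the home, the source or the target of $\sigma$ is not in the interior of $J'$. The piece can be at the corresponding hub only at its start or end. So it starts at the source hub or ends at the target hub, as required.

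Define the reservations top-down by the equation in (b). A piece of a covered child cannot be at the source hub or target hub of $\sigma$ except at its start or end. Hence a piece reserved by $\sigma$ lies entirely in the ride of $\sigma$.

At a leaf, the reservation is therefore at most the number of rides containing the move. Traversals have reservation at most $c'$, and sessions get at least as many seats as in the plan. All these states are feasible, and the root state has cost $C$.

*An accepted state yields a plan.* Unfolding the state down to the leaves gives a walk with the same cost that satisfies conditions (i) and (iii).

By (b), within the window of a global request $\sigma$, the walk visits the source hub and later the target hub. Choose a ride between these two visits. Its labels are at least $p(\sigma)$. Each of its moves belongs to the home $J$ of $\sigma$, and hence lies in a record of the window. If that record comes from a covered child, then $\sigma$ is counted in the reservation of the move.

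It remains to bound the number of uncounted requests on a move. If the move traverses a light edge $e$, then $e$ is in the fringe of each uncounted request.

Now let the move be a session at a hub $Q$, and let $\sigma$ be uncounted. The hub $Q$ is in the interior of the span of $\sigma$. It is not a child of $J$, as it would then be covered. So it is in the interior of a child cell of $J$ that $\sigma$ does not cover. The light edge immediately to the left of $Q$ is then in the fringe of $\sigma$.

In both cases, all uncounted requests have one fixed light edge in their fringe. There are at most $\lfloor\varepsilon c\rfloor$ of them, so the occupancy is at most $c'+\lfloor\varepsilon c\rfloor$. ∎

*Proof of Lemma 10.* Before, between, and after the moves, the plan is at some hub $Q$. Each time, we go to the left end of $Q$ and make two round trips through $Q$. The first drops off the requests whose rides end here, and the second picks up those whose rides begin here. We then go to the start of the next move, or to the origin at the end of a closed route.

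These steps and events get the label of the next move, or the last label if there is none. The passengers are always a subset of those of an adjacent move. This happens at most $3H+1$ times per hub, so it adds $O(H|X|)$ steps.

Next, assign each local request independently to a session, with the probabilities given by condition (iii). Consider a session at $Q$ with $s$ seats and duration $\lambda$. Let $Z^\pm(e)$ be its resulting loads, and let
$$\Delta=\frac2s\sum_{e\subseteq Q}\bigl(|Z^+(e)-z^+(e)|+|Z^-(e)-z^-(e)|\bigr).$$
A sum $Z$ of independent 0/1 variables with mean $z$ satisfies $\mathbb E|Z-z|\le\sqrt z\le\varepsilon z+1/\varepsilon$. Hence $\mathbb E\Delta\le2\varepsilon\lambda+4|Q|/\varepsilon$, where $|Q|$ is the length of $Q$.

The distribution of each such sum can be computed in polynomial time. By the method of conditional expectations, we find an assignment for which the sum of $\Delta$ over all sessions is at most $2\varepsilon C+4H|X|/\varepsilon$.

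We carry out each session by Theorem 1, starting at the left end of $Q$ and using its $s$ seats, while the other passengers stay on board. Since $F\le\lambda+\Delta$, this takes at most $(1+O(\varepsilon))(\lambda+\Delta)+O(|Q|/\varepsilon^2)$ steps. Summing the excess over all sessions proves the lemma. ∎

*Proof of Theorem 2.* There are polynomially many choices of $\Gamma$, $K$, $j$, and $\xi$. Every tour that Algorithm 1 produces has capacity at most $c+2\lfloor\varepsilon c\rfloor$.

For the correct guesses, Lemmas 8 and 9 give a plan of cost $(1+O(\varepsilon))\Gamma$, and $H|X|/\varepsilon^2\le64\varepsilon\Gamma$. By Lemmas 10 and 5, and since $n=\varepsilon\Gamma$, the makespan is $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## C Proofs of Section 5

**Lemma 17.** *Let $R$ be a set of requests without release times, and let $T_\infty$ be a closed tour serving $R$ with unbounded capacity. A closed tour with the same starting point, capacity $c$, and length $|T_\infty|+O(\|R\|/c)$ that serves $R$ can be computed in polynomial time.*

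*Proof.* Let $Y$ be the set of points that lie in more than $c/4$ spans. It is a finite union of closed intervals, and its measure is at most $4\|R\|/c$. Call a request *crowded* if its span lies in $Y$.

Every point lies in the spans of at most $c/2$ uncrowded requests. This is clear outside $Y$. For a point of $Y$, each such span contains a point just to the left or just to the right of the component of that point.

Follow $T_\infty$ and serve the uncrowded requests by direct rides. This uses at most $\lfloor c/2\rfloor$ seats. On first reaching a component of $Y$, serve its crowded requests by Theorem 1 with $\varepsilon=1/8$ and $s=\lceil c/2\rceil$. These detours have total length $O(\|R\|/c+|Y|)=O(\|R\|/c)$. ∎

*Proof of Theorem 11.* Compute a tour $T$ by Theorem 2. Its rides are intervals in the order of events, and at most $c+\lfloor\varepsilon c\rfloor$ of them overlap. So each request can be given one of $c+\lfloor\varepsilon c\rfloor$ seats for its entire ride.

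Let $R$ be the set of requests on $\lfloor\varepsilon c\rfloor$ of these seats. Then $\|R\|\le\varepsilon c|T|$, and $T$ serves all other requests with capacity $c$.

For (a), by Observation 1 the server is empty at some visit to $A^{\mathrm R}$. At this moment we insert the tour of Lemma 17, where $T_\infty$ is the round trip to $A^{\mathrm L}$ and back.

For (b), all requests have been released when $T$ ends at the origin. We append the tour of Lemma 17, where $T_\infty$ has length at most $(1+\varepsilon)U$ and is computed by Corollary 3.

The makespans are $(1+O(\varepsilon))\mathrm{OPT}+2D$ and $(1+O(\varepsilon))\mathrm{OPT}+U$, respectively. Rescaling $\varepsilon$ proves the theorem. ∎

*Proof of Theorem 12.* The origin and the ends of the requests divide $[A^{\mathrm L},A^{\mathrm R}]$ into open *gaps*. Removing a set $S$ of gaps leaves closed intervals, called *sections*, which may be single points.

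For a section $J$, let $r_J^+$ and $r_J^-$ be the numbers of rightward and leftward requests that contain both adjacent gaps. Both numbers are zero for the first and the last section. Let $s_J=c-\min\{r_J^+,r_J^-\}$. The *inner* requests of $J$ are those whose span lies in $J$.

We call $S$ *admissible* if the following hold:

- Every gap in $S$ has $L^+\le c$ and $L^-\le c$.
- Every section with inner requests has $s_J\ge1$.
- The section of the origin has $s_J=c$.

*A tour for admissible $S$.* For each section $J$, use Theorem 11(a) to compute a closed tour $T_J$ for its inner requests, with capacity $s_J$ and starting at the left end of $J$.

Consider the cyclic tour that passes from $A^{\mathrm L}$ to $A^{\mathrm R}$ and back, and crosses each section in three sweeps: forwards, backwards, and forwards. Each request that is not inner is served on the pass in its direction. It is picked up on the third sweep of its source section and dropped off on the first sweep of its target section.

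On a first or third sweep, all passengers contain one adjacent gap, so there are at most $c$ of them. On the middle sweep, only $r_J^+$ or $r_J^-$ passengers are on board. We insert $T_J$ into the middle sweep with fewer passengers.

The server is empty at the origin on one of the middle sweeps of its section, so we can start the cyclic tour there. With $|S|$ denoting the total length of the gaps in $S$, the tour has length
$$2|S|+\sum_J\bigl(6|J|+|T_J|\bigr).$$
Admissibility and cost are determined section by section. We can therefore minimize this length by a shortest path computation over the gaps.

*Comparison with the optimum.* Take an optimal tour as in Observation 1, and let $S$ be the set of gaps that it crosses exactly once in each direction. These gaps have $L^\pm\le c$.

Consider the section of the origin, and suppose it has two adjacent gaps. If the tour first leaves it to the right, then no rightward request contains both gaps. The other case is symmetric. Hence $s_J=c$ for this section.

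Any other section $J$ with two adjacent gaps is visited exactly twice. During one visit $r_J^+$ passengers stay on board, and during the other $r_J^-$ do. So in every section the tour carries at most $s_J$ inner requests at a time, and $S$ is admissible.

Let $\ell_J$ be the distance that the optimal tour travels in $J$. Deleting all other requests and the parts of the tour outside $J$ gives a closed tour of length $\ell_J$ with capacity $s_J$. By Observation 1, it can be started at the left end of $J$. Thus $|T_J|\le(1+\varepsilon)\ell_J+2|J|$.

Let $d=\sum_J|J|$. Since $\mathrm{OPT}=2|S|+\sum_J\ell_J$, our tour has length at most $(1+\varepsilon)\mathrm{OPT}+8d$. Gaps outside $S$ are crossed at least four times, so $\mathrm{OPT}\ge2D+2d$.

We return the better of this tour and the tour of Theorem 11(a). Its length exceeds $(1+\varepsilon)\mathrm{OPT}$ by at most
$$\min\{8d,2D\}\le\tfrac15\cdot8d+\tfrac45\cdot2D=\tfrac45(2d+2D)\le\tfrac45\mathrm{OPT}.\qquad∎$$

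## D Proofs of Section 6

*Proof of Lemma 15.* An instance of 3-dimensional matching consists of disjoint sets $E_0,E_1,E_2$ of size $q$ and $m$ triples from $E_0\times E_1\times E_2$. Petrank [17] proved that there are constants $B$ and $\eta\in(0,1)$ such that the following is NP-hard, even if every element lies in at most $B$ triples: distinguish instances with a perfect matching from instances in which every matching has at most $(1-\eta)q$ triples. We may assume that every element lies in some triple.

Let $N=m+3q+1$ and $M=3N$. Identify the triples with the points $N+1,\dots,N+m$ and the elements with the points $N+m+1,\dots,2N-1$. Colors and indices are taken modulo 3. The gadget has the following intervals.

- For each triple $\tau$, three intervals $[0,\tau]$, precolored $0$, $1$, and $2$.
- For each triple $\tau$ and each $v\in\tau$, an uncolored interval $[\tau,v]$.
- For each $v\in E_i$ that lies in $d$ triples, $d$ intervals $[v,M]$. One is precolored $i$ and the others $i+1$.

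Every edge has load $3m$. Each color occurs $m$ times on the left and $q+(m-q)=m$ times on the right.

Given a perfect matching, color $[\tau,v]$ with $v\in E_i$ by $i$ if $\tau$ is in the matching, and by $i+1$ otherwise. At every point other than $0$ and $M$, the same multiset of colors ends and starts. So all edges are balanced.

Conversely, consider a coloring with $u$ unbalanced edges. Call a triple or element *good* if both edges at its point are balanced. At most $2u$ are not good.

At a good element $v\in E_i$, exactly one interval $[\tau,v]$ has color $i$, and the others have color $i+1$. At a good triple $\tau$, the three intervals $[\tau,v]$ have distinct colors. Hence, if $\tau$ and its three elements are good, then either its interval to $E_i$ has color $i$ for all $i$, or it has color $i+1$ for all $i$.

The triples of the first kind form a matching. This matching covers $v\in E_0$ whenever all triples containing $v$, and all their elements, are good. Each point that is not good affects at most $B$ elements of $E_0$. So the matching has at least $q-2uB$ triples.

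If every matching has at most $(1-\eta)q$ triples, then $u\ge\eta q/(2B)$. Since $M\le3(B+4)q$, we can take $\gamma=\eta/(6B(B+4))$. ∎

*Proof of Lemma 16.* Each of the $L^+(e)$ requests must be carried over a tight edge $e$ at least once, and the rightward crossings offer exactly $L^+(e)$ seats. This proves the first claim.

Let $e$ be to the left of $e'$, both tight and both in the span of a rightward request. After crossing $e$, the request is on board during the next rightward crossing of $e'$. Before crossing $e'$, it was on board during the last rightward crossing of $e$. So each of its two crossings determines the other, in the same way for all such requests. ∎

*Proof of Theorem 13.* Given a gadget, let $c=m+1$ and start the server at $-2M$, which will be the leftmost point. Every interval becomes a rightward request, with the following change. A precolored interval of color $i$ is extended to $-iM$ if it starts at $0$, and to $(1+i)M$ if it ends at $M$. For each color $i$, we add a *marker* request from $-iM$ to $(1+i)M$.

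Consider the closed tour of length $18M$ given by
$$-2M\to3M\to-M\to2M\to0\to M\to-2M .$$
For each of its three leftward legs, we add $c$ requests from the start of the leg to its end. On the five consecutive intervals of length $M$ in $[-2M,3M]$, both $L^+$ and $L^-$ equal $c,2c,3c,2c,c$.

If a coloring balances all edges, this tour is feasible, with one color on each rightward leg. On the other hand, the length of any open or closed tour is at least $18M$ plus the number of edges that are not tight.

Suppose that a tour has length less than $(18+\gamma)M$. Then fewer than $\gamma M\le M/3$ edges are not tight. In particular, each of $[-2M,-M]$, $[-M,0]$, and $[0,M/3]$ contains a tight edge.

Let $R_i$ consist of marker $i$ and the $m$ requests precolored $i$ on the left. We apply Lemma 16 at these three edges.

- The set $R_2$ shares the only crossing of the first edge, so it fills one crossing of each of the other two edges.
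- The set $R_1$ then fills the other crossing of the second edge, and hence one crossing of the third.
- The set $R_0$ fills the remaining crossing of the third edge.

Thus the three markers use different crossings of every tight edge in $[0,M]$.

Give each gadget request that contains such an edge the color of the marker it travels with. This is well defined by Lemma 16. Color the remaining requests arbitrarily. The coloring respects the precoloring on the left and, by the symmetric argument, on the right. It balances all tight edges in $[0,M]$, so fewer than $\gamma M$ edges are unbalanced.

By Lemma 15, it is NP-hard to distinguish $\mathrm{OPT}\le18M$ from $\mathrm{OPT}\ge(18+\gamma)M$. ∎

*Proof of Theorem 14.* Choose $h\geq1$ with $2(1-\gamma)^h\le\delta$. Given a gadget, let $k=3h$, $D=M^h$, and $c=(k+1)m$.

For $i=0,\dots,h$, divide $[0,D]$ into $M^i$ equal *segments of level $i$*. Into each segment of level $i<h$, place a scaled copy of the gadget. The edges of this copy are segments of level $i+1$. An interval of the copy has *class* $3i+r$ if it is precolored $r$, and class $3i$ if it is uncolored.

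For each $j=0,\dots,k-1$, add $km$ *long* intervals $[0,D]$ of class $j$. An interval $[a,b]$ of class $j$ becomes the request $(a,b;\,a+2Dj)$. Every edge has load $3hm+k^2m=kc$. For fixed $\delta$, the instance has polynomial size.

Suppose that a coloring balances all edges of the gadget. Make $k$ round trips, numbered from 0. Trip $3i+r$ serves the long requests of class $3i+r$ and the gadget requests of level $i$ and color $r$. This respects the capacity and the release times, so $\mathrm{OPT}\le2kD$.

Now suppose that every coloring leaves at least $\gamma M$ edges unbalanced. Consider a closed tour $T$ with $|T|<(2k+2)D$, as otherwise there is nothing to show. We prove that few edges are tight.

*Trips.* Let $e=[x,x+1]$ be tight, and number its rightward crossings $0,\dots,k-1$. There are $k^2m>(k-1)c$ long requests, so every crossing carries one.

By Lemma 16, a long request is picked up after the previous rightward crossing and delivered before the next one. So after each crossing, the server visits $D$ and then $0$ before it crosses $e$ to the right again or ends the tour.

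This has two consequences. First, if $e'$ is a tight edge to the right of $e$, then crossing $j$ of $e$ is followed by crossing $j$ of $e'$. Hence a request uses the same crossing number on all tight edges of its span. We call this number its *trip*.

Second, crossing $j$ leaves $x$ no later than time
$$|T|-2D(k-j)+x<2D(j+1)+x .$$
A request of class $j'$ cannot leave $x$ before time $2Dj'+x$. So the trip of a request is at least its class.

Each edge lies in exactly $(k-3i)c$ requests of class at least $3i$. On a tight edge, these requests therefore fill exactly the trips $3i,\dots,k-1$. It follows that the classes $3i,3i+1,3i+2$ use only the trips $3i,3i+1,3i+2$.

*Counting tight edges.* Call a segment *alive* if it contains a tight edge. We claim that a segment of level $i<h$ has at most $(1-\gamma)M$ alive subsegments of level $i+1$.

If its first or last third contains no tight edge, the claim holds because $\gamma<1/3$. Otherwise, take a tight edge in each of these two thirds. Each of them lies in exactly $c$ requests of each of the classes $3i$, $3i+1$, and $3i+2$. Since trips are at least classes, the trip equals the class for all these requests. They include the long requests of these classes and all precolored requests of the copy in this segment.

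Color each request of the copy by its trip minus $3i$, and arbitrarily if it contains no tight edge. This respects the precoloring. On any tight edge of the segment, each of the three trips carries $km$ long requests, and hence exactly $m$ requests of the copy. So every alive subsegment is a balanced edge of the copy, and the claim follows.

By induction, at most $(1-\gamma)^hD$ edges are tight. Every edge is crossed at least $k$ times in each direction, and every edge that is not tight at least $k+1$ times. Therefore
$$|T|\ge2(k+1)D-2(1-\gamma)^hD\ge(2k+2-\delta)D .$$

For the last statement of the theorem, take $\delta=1-\theta$ and $\varepsilon<\delta/(2k)$. On the half-line $U=2D$, so if $\mathrm{OPT}\le2kD$, then $(1+\varepsilon)\mathrm{OPT}+\theta U<(2k+2-\delta)D$. An algorithm with this guarantee would distinguish the two cases. ∎
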